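# The limits of discretization invariance for conditional score-based diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional score-based diffusion models (SDMs) on function spaces can be trained on small, varying grids and then evaluated at any resolution. We determine how much of the posterior such training can reveal. We consider linear inverse problems whose prior has a bounded log-density with respect to a Matérn-type Gaussian measure with eigenvalues of order $j^{-2\alpha}$. We construct a non-Gaussian prior whose conditional score is exactly the Gaussian one on every grid of at most $m$ points, although the two posteriors are at Wasserstein distance of order $m^{-\alpha-1/2}$. We then prove that this example is extremal. Varying the grid therefore gains a factor $\sqrt m$ over the best single grid, and no more. With $N$ training pairs, the minimax Wasserstein error is of order $\min\{m,\log N\}^{-\alpha-1/2}$. We also find the sharp rates for a limited number of grids and for a single posterior expectation. The minimax lower bounds hold for every architecture and training objective, even with adaptively chosen grids.

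## 1 Introduction

In a Bayesian inverse problem, an unknown function is inferred from noisy measurements, and the solution is a posterior measure on a function space [2]. The prior is often available only through examples. Score-based diffusion models (SDMs) [3] suit this situation: they learn from examples the drift of a stochastic differential equation (SDE) that turns noise into samples.

Baldassari, Siahkoohi, Garnier, Sølna and de Hoop [1] defined the conditional score on a Hilbert space. They analyzed it for priors with a density with respect to a Gaussian measure, and showed that it minimizes a denoising objective. A main benefit of their formulation is *discretization invariance*. In their first experiment, a neural operator is trained on nonuniform grids of 15 to 50 points and then generates samples on new grids. The tested grids have 20 to 40 points, but the network accepts any grid. One would like to strengthen their theory to a guarantee that the learned posterior is accurate in the continuum.

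In this work we find *the best possible guarantee of this kind*. Training on grids of at most $m$ points reveals only the $m$-point marginals of the posterior. For a posterior known to be Gaussian, $m=2$ is enough. For the non-Gaussian priors of [1], we show that no finite $m$ is enough, and we compute the remaining error.

This error is much smaller than the resolution of the grids suggests. If the Gaussian reference has eigenvalues of order $j^{-2\alpha}$, its modes beyond the $m$-th have total size $m^{-\alpha+1/2}$. One well-chosen grid determines the posterior up to $m^{-\alpha}$. All grids of $m$ points together determine it up to $m^{-\alpha-1/2}$.

**Related works.** SDMs on function spaces are developed in [1, 4, 5, 6]. The Wasserstein bounds of Pidstrigach et al. [4] and Hagemann et al. [5] contain the score error as a term, and [5] also proves consistency of coarse-to-fine training. We ask instead what the training data determine. Subedi and Tewari [7] distinguish zero-shot super-resolution from discretization invariance, and study it for operator learning.

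In functional data analysis, sparse random designs are known to identify means and covariances, and to outperform a common design [8, 9]. Those results concern the first two moments rather than the law. Lei [10] obtains logarithmic Wasserstein rates for empirical measures of fully observed functions.

The closest precedent is one-dimensional. Tian, Kong and Valiant [11] and Vinayak et al. [12] recover the distribution of the biases of $N$ coins from $m$ tosses each. The optimal error is $\max\{1/m,1/\sqrt{m\log N}\}$ over a wide range of parameters. Chen et al. [13] study Wasserstein recovery from low-order Fourier coefficients in finite dimensions. From this literature we take the idea of approximating test functions by polynomials that have unbiased estimators. Here the polynomials have infinitely many variables, and the cost of estimating them must not grow with the grid size.

We borrow three further ideas. Hiding information in a parity is classical in the study of bounded indistinguishability [14]. Weighted Hermite truncation of Lipschitz maps appears in Adcock, Griebel and Maier [15]. The random caps of Appendix D adapt the ball partitions used in hashing [16]. To our knowledge, the rates below are new.

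**Main contributions.**

- We construct a prior in the class of [1] that *no training on $m$-point grids can distinguish from a Gaussian* (Section 4).
- We prove that the best family of $G$ such grids determines the posterior to accuracy of order exactly $m^{-\alpha}\min\{m,1+\log G\}^{-1/2}$ (Section 5).
- We obtain the minimax rates with $N$ training pairs, both for the posterior in Wasserstein distance and for one posterior expectation (Section 6).

## 2 Background

Let $H=L^2(\mathbb T^d)$, with norm $\|\cdot\|$. Let $\mu=\mathcal N(0,C_\mu)$, where $C_\mu$ is a Fourier multiplier with symbol
$$\lambda_\nu=\lambda_{-\nu}\asymp(1+|\nu|)^{-2\beta},\qquad \nu\in\mathbb Z^d,\quad \beta>d/2. \tag{1}$$
This covers the periodic Matérn fields, and draws from $\mu$ are continuous. We put $\alpha=\beta/d>1/2$, so that the ordered eigenvalues satisfy $\lambda_{(j)}\asymp j^{-2\alpha}$.

As in [1], the observation and the prior are
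$$Y=AX_0+B,\qquad X_0\sim\mu_0,\qquad \frac{d\mu_0}{d\mu}=\frac{e^{-\Phi}}{\mathbb E_\mu[e^{-\Phi}]}. \tag{2}$$
Here $A:H\to\mathbb R^n$ is bounded and linear, and $B\sim\mathcal N(0,C_B)$ is independent of $X_0$, with $C_B$ invertible. The posterior is $\mu_0^y\propto\ell_y\,\mu_0$, where $\ell_y(x)$ is the density of $B$ at $y-Ax$.

Fix $K>0$ and $L\in[1,\infty]$. We write $\mathcal P$ for the class of priors (2) with $|\Phi|\le K$ and $\operatorname{Lip}\Phi\le L$. The value $L=\infty$ imposes no regularity. To treat all $L$ at once, we set
$$[\varepsilon]_L=\varepsilon\min\{1,L\varepsilon\}.$$
Thus $[\varepsilon]_\infty=\varepsilon$, which is the case quoted in the introduction. A fixed finite $L$ squares the rates.

Errors are measured by $W_1(\nu,\nu')=\sup\int f\,d(\nu-\nu')$, the supremum being over 1-Lipschitz $f:H\to\mathbb R$. We write $\|\cdot\|_2$ for the $L^2(\mu)$ norm and $\nabla$ for the gradient in $H$.

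The observation $y$ is fixed, and $m,N\ge3$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $C_\mu$, $K$, $A$, $C_B$ and $y$. They never depend on $m$, $G$, $N$ or $L$.

## 3 The conditional score on a grid

A *grid* is a finite set $U\subset\mathbb T^d$. Training on $U$ uses the forward SDE
$$dX_t^U=-\tfrac12X_t^U\,dt+C_U^{1/2}dW_t,\qquad X_0^U=X_0|_U.$$
The matrix $C_U$ may be any positive definite matrix, such as a restricted covariance kernel or the identity.

**Definition 1.** The conditional score on $U$ is
$$S_U(t,x,y)=-(1-e^{-t})^{-1}\big(x-e^{-t/2}\,\mathbb E[X_0^U\mid X_t^U=x,\,Y=y]\big).$$

This is the target of the conditional denoising objective on $U$ [1, Proposition 4].

**Lemma 1.** Two priors have the same score $S_U(\cdot,\cdot,y)$ if and only if their posteriors at $y$ have the same marginal on $U$.

*Proof.* The marginal determines the score. Conversely, $S_U=C_U\nabla\log p_t(\cdot\mid y)$ determines the density $p_t$ of $X_t^U$ given $y$, and Gaussian convolution is injective. ∎

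The next definition measures what perfect training leaves undetermined.

**Definition 2.** The *ambiguity* $D(\mathcal U)$ of a family $\mathcal U$ of grids is the supremum of $W_1(\mu_0^y,\tilde\mu_0^y)$ over priors $\mu_0,\tilde\mu_0\in\mathcal P$ that have the same $S_U$ for all $U\in\mathcal U$.

For finite training sets we allow any procedure.

**Definition 3.** An *$(m,N)$-learner* examines $N$ independent copies of $(X_0,Y)$ in turn. For each copy it sees $Y$ and the values of $X_0$ at up to $m$ points. Each point may depend measurably on everything seen so far and on independent randomness. The learner knows $\mu$, $A$, $C_B$ and $y$, but not $\Phi$.

## 4 A non-Gaussian prior with Gaussian scores on all small grids

We begin with the example that limits every method.

**Proposition 1.** For every $m$ there is a prior $\mu_0\in\mathcal P$ with the following properties.

1. On every grid of at most $m$ points, $\mu_0$ and $\mu$ have the same conditional score, for all $t$, $x$ and $y$.
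2. For every $N$, the data collected by any $(m,N)$-learner have the same law under $\mu_0$ and under $\mu$.
3. We have $W_1(\mu_0^y,\mu^y)\gtrsim[m^{-\alpha-1/2}]_L$, uniformly in $y$.

*Proof.* We place $2m$ disjoint bumps in the kernel of $A$ and modulate $\mu$ by a cosine of the sum of their amplitudes. A small correction makes the modulation exactly invisible unless more than half of the bumps are inspected. See Appendix B. ∎

Two features of the example deserve mention.

- If $L=\infty$, the total variation distance between the two posteriors stays bounded below as $m\to\infty$.
- The small-time singularity studied in [1] plays no role. Every prior in our lower bounds satisfies $\|C_\mu\nabla\Phi\|\le1$. With diffusion covariance $C=C_\mu$, it also satisfies Assumption 1 of [1], namely $\sup_t\mathbb E[\|S(t,X_t,y)\|^2\mid Y=y]<\infty$, with a uniform bound (Appendix B.1).

## 5 Recovering the posterior from many small grids

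We now show that the example is extremal. The main step is to approximate any function of the whole field by a stable average of functions that each see one small grid.

**Proposition 2.** Let $m_0=\lfloor(m/3)^{1/d}\rfloor^d\asymp m$, and let $k\in\{1,\dots,m_0\}$. There exist:

- a family $\mathcal U_{m,k}$ of at most $e^{bk}$ grids of at most $m$ points, which is a single grid if $k=1$;
- an orthogonal projection $\Pi$ on $L^2(\mu)$;
- linear operators $T_U$, $U\in\mathcal U_{m,k}$, such that $T_Uf$ is a function of $x|_U$.

For every $f$ in the Gaussian Sobolev space, they satisfy
$$\Pi f=\frac1{|\mathcal U_{m,k}|}\sum_UT_Uf,\qquad \|f-\Pi f\|_2\lesssim\frac{m^{-\alpha}}{\sqrt k}\|\nabla f\|_2, \tag{3}$$
$$\|T_Uf\|_2\le\|f\|_2+e^{bk}\min\{\|f\|_2,\ m^{-\alpha}\|\nabla f\|_2\}. \tag{4}$$
The constant $b$ depends only on $C_\mu$.

*Proof.* We keep all dependence on a coarse lattice and truncate the polynomial degree on the finer lattices, more severely at each level. See Appendix C.1. ∎

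**Proposition 3.** For $1\le G\le\infty$,
$$\inf_{\mathcal U}D(\mathcal U)\asymp\left[\frac{m^{-\alpha}}{\sqrt{\min\{m,\,1+\log G\}}}\right]_L, \tag{5}$$
where the infimum is over families of at most $G$ grids of at most $m$ points. For $G=\infty$, the family of all such grids is allowed.

Moreover, let $\mu_0,\tilde\mu_0\in\mathcal P$. Let $\mathcal K$ be the average, over $U\in\mathcal U_{m,k}$, of the Kullback–Leibler divergence between the marginals of their posteriors on $U$. Then
$$W_1(\mu_0^y,\tilde\mu_0^y)\lesssim[m^{-\alpha}k^{-1/2}]_L+(1+e^{bk}m^{-\alpha})\sqrt{\mathcal K}. \tag{6}$$

*Proof.* See Appendix C.2. ∎

The result can be read as follows.

- All grids of $m$ points together are worth one grid of order $m^{1+1/(2\alpha)}$ points. For the periodic Ornstein–Uhlenbeck field, where $d=\beta=1$, this number is $m^{3/2}$.
- The full gain requires exponentially many grids. A bounded number of meshes changes only the constant.
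- Inequality (6) covers imperfect training. The divergence on $U$ equals $\frac12\int_0^\infty\mathbb E|C_U^{-1/2}(S_U-\tilde S_U)|^2dt$ [17], so $\mathcal K$ is an excess denoising loss.

## 6 Minimax rates for a finite training set

We first ask the learner to output a probability measure $\hat\nu$, such as the law of a trained SDM.

**Proposition 4.** With the infimum over $(m,N)$-learners,
$$\inf_{\hat\nu}\sup_{\mu_0\in\mathcal P}\mathbb E\,W_1(\hat\nu,\mu_0^y)\asymp\big[\min\{m,\log N\}^{-\alpha-1/2}\big]_L.$$
The lower bound $[(\log N)^{-\alpha-1/2}]_L$ holds even if the training functions are observed everywhere. The upper bound is attained with independent, nonadaptive grids, by a learner that uses $A$ and $C_B$ only through an upper bound on the posterior density.

*Proof.* See Appendix D.1. ∎

Thus *of order $\log N$ points per training function are necessary and sufficient to match training at infinite resolution*. The single-grid example in the proof of Proposition 3 shows that a common grid needs at least of order $(\log N)^{1+1/(2\alpha)}$ points.

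In applications one may need only one posterior expectation. The dependence on $N$ then changes.

**Proposition 5.** With the outer supremum over 1-Lipschitz $f$, and the infimum over $(m,N)$-learners that know $f$,
$$\sup_f\,\inf_{\hat\theta}\,\sup_{\mu_0\in\mathcal P}\mathbb E\Big|\hat\theta-\int f\,d\mu_0^y\Big|\asymp\frac1{\sqrt N}+\left[\frac{m^{-\alpha}}{\sqrt{\min\{m,\log N\}}}\right]_L.$$

*Proof.* See Appendix D.2. ∎

## 7 Conclusions

Training on varying grids carries information beyond the resolution of any one of them. For priors with a bounded log-density, the Wasserstein gain over a single grid is a factor of order $\sqrt m$, and it takes exponentially many grids to obtain it. Beyond this point, different posteriors can produce identical training data.

Our upper bounds are statistical. The learners know the Gaussian reference, and we do not claim that they are efficient or that a given network attains their rates. We have not determined the sharp dependence on $K$.

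## A Gaussian fields and lattices

In the appendices, $X\sim\mu$ unless stated otherwise. We use the following facts about $\mathcal P$. The normalizer $\int\ell_y\,d\mu_0$ is at least $z_*=e^{-2K}\int\ell_y\,d\mu>0$, and $\ell_y$ is bounded and Lipschitz. Hence prior and posterior densities with respect to $\mu$ are $\lesssim1$, with Lipschitz constants $\lesssim L$.

### A.1 Hermite expansions and Wick products

The material in this subsection is standard [18, 19]. Let $\mathcal G$ be the closed span of the variables $X(u)$ in $L^2(\mu)$, and let $\|h\|_\mu=\|C_\mu^{-1/2}h\|\asymp\|h\|_{H^\beta}$. For $Z\in\mathcal G$, the function $h_Z(u)=\mathbb E[ZX(u)]$ satisfies $\|h_Z\|_\mu^2=\mathbb EZ^2$.

The Gaussian Sobolev space has norm $\|f\|_2+\|\nabla f\|_2$. It contains the Lipschitz functions, with $\|\nabla f\|_2\le\operatorname{Lip}f$, and is stable under multiplication by bounded Lipschitz functions. Let $(\eta_i)$ be an orthonormal basis of $\mathcal G$, and let $f_\gamma$ be the coefficients of $f$ in the associated orthonormal Hermite basis. Then
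$$\sum_\gamma\gamma_if_\gamma^2=\mathbb E\langle\nabla f,h_{\eta_i}\rangle^2. \tag{7}$$

The Wick product $:\!Z_1\cdots Z_p\!:$ is a polynomial in $Z_1,\dots,Z_p$ with deterministic coefficients. Hermite polynomials are multiples of Wick products of the $\eta_i$. The linear map $I_p(Z_1\otimes\dots\otimes Z_p)=\,:\!Z_1\cdots Z_p\!:$ satisfies
$$\mathbb E\,I_p(t)^2=\sum_\pi\langle t,\pi t\rangle\le p!\,|t|^2, \tag{8}$$
where $\pi$ runs over the permutations of the tensor factors.

### A.2 An aliasing estimate

**Lemma 2.** Let $\Lambda=Q^{-1}\mathbb Z^d/\mathbb Z^d$ for an integer $Q\ge1$, and put $\|h\|_\Lambda^2=Q^{-d}\sum_{u\in\Lambda}h(u)^2$. Then
$$\big|\,\|h\|-\|h\|_\Lambda\big|\lesssim Q^{-\beta}\|h\|_\mu,\qquad \operatorname{Var}\sum_{u\in\Lambda}a_uX(u)\gtrsim Q^{d-2\beta}|a|^2.$$

*Proof.* Let $\mathsf B=\mathbb Z^d\cap(-Q/2,Q/2]^d$. The discrete Parseval identity gives $\|h\|_\Lambda^2=\sum_{\nu\in\mathsf B}|\sum_j\hat h_{\nu+Qj}|^2$. Since $2\beta>d$, we have $\sum_{j\ne0}\lambda_{\nu+Qj}\lesssim Q^{-2\beta}$ for $\nu\in\mathsf B$. By Cauchy–Schwarz,
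$$\sum_{\nu\in\mathsf B}\Big|\sum_{j\ne0}\hat h_{\nu+Qj}\Big|^2+\sum_{\nu\notin\mathsf B}|\hat h_\nu|^2\lesssim Q^{-2\beta}\|h\|_\mu^2,$$
which gives the first claim.

The variance equals $\sum_\nu\lambda_\nu|\sum_ua_ue^{2\pi i\nu\cdot u}|^2$. Keeping only $\nu\in\mathsf B$ and using Parseval again gives the second. ∎

## B Proofs of Section 4

### B.1 Perturbations that the measurements do not see

Divide the torus into $Q^d$ open cubes of side $1/Q$, with corners $u_i$. Select $M\ge1$ of them, numbered $1,\dots,M$.

Fix an $(n+1)$-dimensional subspace of $C_c^\infty((0,1)^d)$. For each $i$, it contains a function $\psi_i$ of unit $L^2$ norm such that
$$\phi_i(u)=Q^{d/2-\beta}\psi_i(Q(u-u_i))\quad\text{satisfies}\quad A\phi_i=0.$$
For $z\in\mathbb R^M$, put $\phi_z=\sum z_i\phi_i$. Then
$$\|\phi_z\|_{H^s}\asymp Q^{s-\beta}|z|,\qquad 0\le s\le2\beta. \tag{9}$$
For each integer $s\ge0$, this follows from scaling, disjoint supports and equivalence of norms on the fixed subspace. The logarithm of the ratio of the two sides is convex in $s$. It is bounded at the integers up to $\lceil2\beta\rceil+2$, so it is bounded above and below on $[0,2\beta]$.

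By (9), the Gram matrix $\Gamma=(\langle\phi_i,\phi_j\rangle_\mu)$ has eigenvalues $\asymp1$. Define
$$\xi(x)=\Gamma^{-1}\big(\langle C_\mu^{-1}\phi_i,x\rangle\big)_{i\le M},\qquad X'=X-\phi_{\xi(X)}.$$
Then $\xi(\phi_z)=z$ and $C_\mu\xi^*z=\phi_{\Gamma^{-1}z}$. The cases $s=2\beta$ and $s=0$ of (9) give
$$\|\xi\|_{\rm op}\lesssim Q^\beta,\qquad\|C_\mu\xi^*\|_{\rm op}\lesssim Q^{-\beta}. \tag{10}$$
The vector $\xi=\xi(X)$ has law $\mathcal N(0,\Gamma^{-1})$, whose density we call $p$. It is uncorrelated with $X'$, hence independent of it. Also $AX=AX'$.

Let $1\le k\le Q^d$. Call $F:\mathbb R^M\to[-1,1]$ *$k$-regular* if $\operatorname{Lip}F\lesssim\sqrt k$, and *centered* if $\int Fp=0$.

**Lemma 3.** Put $\varepsilon=Q^{-\beta}k^{-1/2}$ and $a=c\min\{1,L\varepsilon\}$, where $c\le1/2$ is a sufficiently small constant. If $F$ is $k$-regular and centered, then $\mu_F=(1+aF\circ\xi)\mu$ belongs to $\mathcal P$ and satisfies $\|C_\mu\nabla\Phi\|\le1$.

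If $F'$ is another such function and $w$ is $k$-regular, then $f=c\,\varepsilon\,w\circ\xi$ is 1-Lipschitz, and for every $y$,
$$\int f\,d(\mu_F^y-\mu_{F'}^y)=c^2[\varepsilon]_L\int w\,(F-F')\,p. \tag{11}$$

*Proof.* Take $\Phi=-\log(1+aF\circ\xi)$. By (10), we have $|\Phi|\le2a$, $\operatorname{Lip}\Phi\lesssim a/\varepsilon$, and $\|C_\mu\nabla\Phi\|\lesssim aQ^{d/2-\beta}\le a$ almost everywhere. Likewise $\operatorname{Lip}f\lesssim c$.

The likelihood depends only on $X'$. Under both $\mu_F$ and $\mu_F^y$, therefore, $\xi$ has density $(1+aF)p$ and is independent of $X'$, whose law does not depend on $F$. This gives (11). ∎

We can now check Assumption 1 of [1] for $C=C_\mu$. Let $r=d\mu_F^y/d\mu$. Under $\mu$, the law of $X_0$ given $X_t=x$ is $\mathcal N(e^{-t/2}x,(1-e^{-t})C_\mu)$. Gaussian integration by parts gives
$$S(t,x,y)=-x+e^{-t/2}\,\mathbb E[C_\mu\nabla\log r(X_0)\mid X_t=x,Y=y].$$
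Since $\|C_\mu\nabla\log r(x)\|\lesssim1+\|x\|$ and $r\lesssim1$, the second moment of the score is $\lesssim1$ for all $t$.

### B.2 Exact cancellation

The amplitudes $\xi_i$ are correlated in general, and the perturbed density must stay bounded. We meet both requirements by correcting a cosine.

For $\delta>0$, let $\tau_ig(z)=g(z+\delta e_i)$, $D_i=(1-\tau_i)/2$ and $E_i=(1+\tau_i)/2$. We write $D_S$, $E_S$ and $\partial_S$ for products over $i\in S$.

**Lemma 4.** There are a constant $\delta\in(0,1]$ and $M$-regular functions $F,w$ such that $\int wFp\ge1/8$ and
$$Fp=\sum_{|S|>M/2}D_Sg_S \tag{12}$$
with integrable functions $g_S$. In particular, $F$ is centered.

*Proof.* Choose a constant $R$ with $\mathbb P(|\xi|^2>RM)\le1/8$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,R]$, vanishes on $[R+1,\infty)$, and satisfies $|\chi^{(j)}|\le(c_1M)^j$ for $j\le M+1$, with $c_1\ge1$. This is the classical Ehrenpreis cutoff: convolve a step with $M+1$ mollifiers of width $1/(M+1)$ [20, Chapter 1]. Set
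$$\chi_M(z)=\chi(|z|^2/M),\qquad q=\chi_Mp.$$

We claim that, for all $S$ and $j$,
$$\sup|\partial_Sq|+\sup|\partial_j\partial_Sq|\le c_2^M\,p(0). \tag{13}$$
On a unit polydisc centered at a real point, $|p|\le e^{M\|\Gamma\|/2}p(0)$. Cauchy's estimate therefore gives a bound of this form for $p$. For the cutoff,
$$\partial_S\chi_M=\chi^{(|S|)}(|z|^2/M)\prod_{i\in S}(2z_i/M).$$
Since $|x|$ and $x^2$ are at most $e^{x^2}$, this function and its first partial derivatives are bounded by $2(2c_1)^{M+1}e^{|z|^2}$. On the support of $\chi_M$ we have $|z|^2\le(R+1)M$. The Leibniz rule produces at most $2^{M+1}$ terms, and (13) follows.

Let $w(z)=\cos(\pi\delta^{-1}\sum_iz_i)$. Since $\tau_iw=-w$, we have $D_i(wg)=wE_ig$ and $E_i(wg)=wD_ig$. Also $\sum_SD_SE_{S^c}=\prod_i(D_i+E_i)=1$. Define $F$ by
$$Fp=\frac12\sum_{|S|>M/2}D_SE_{S^c}(wq)=\frac12\,w\,(q-v),\qquad v=\sum_{|S|\le M/2}E_SD_{S^c}q.$$
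This has the form (12).

Each term of $v$ contains at least $M/2$ differences, and $|D_Tg|\le(\delta/2)^{|T|}\sup|\partial_Tg|$. Hence
$$|v|,\ |\partial_jv|\le(2c_2\sqrt\delta)^M\,p(0).$$
The support of $v$ lies in $\{|z|\le(\sqrt{R+1}+1)\sqrt M\}$. On this set, $p\ge c_3^{-M}p(0)$ and $|\nabla\log p|\lesssim\sqrt M$. We fix $\delta$ so that $2c_2c_3\sqrt\delta\le1/16$. Then $|v|\le p/16$ and $|\partial_jv|\le p/16$ everywhere.

It follows that $F=\frac12w(\chi_M-v/p)$ takes values in $[-1,1]$. The gradients of $w$, $\chi_M$ and $v/p$ are all $\lesssim\sqrt M$, so $F$ and $w$ are $M$-regular. Finally, $\int w^2p\ge1/2$, because a centered Gaussian has a positive characteristic function. Thus
$$\int wFp\ge\tfrac12\big(\tfrac12-\tfrac18-\tfrac1{16}\big)\ge\tfrac18.\qquad∎$$

**Lemma 5.** Take $F$ from Lemma 4. Consider a procedure that sees $Y$ and the values of $X_0$ at sequentially chosen points, which always meet at most $M/2$ of the selected cubes. Its record has the same law under $\mu_F$ and $\mu$. The same holds conditionally on $Y=y$, for every $y$.

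*Proof.* Fix $X'$, $Y$ and the randomness of the procedure. A bounded measurable function of the record is then a function $\Theta(\xi)$, and it suffices to prove $\int\Theta Fp=0$. By (12) and a change of variables, it is enough that
$$\sum_{T\subset S}(-1)^{|T|}\,\Theta(z-\delta\mathbf 1_T)=0\qquad\text{for all }z\text{ and all }|S|>M/2.$$

A value taken in cube $i$ depends on $T$ only through whether $i\in T$. A value taken outside the selected cubes does not depend on $T$. So the record is computed by a decision tree that reads at most $M/2$ of these $|S|$ bits. Each leaf has an unread bit, and the alternating sum over that leaf vanishes. ∎

### B.3 Proof of Proposition 1

Let $Q$ be the least integer with $Q^d\ge16m$, and select $M=2m$ cubes. Take $\mu_0=\mu_F$, with $F$ from Lemma 4 and $k=M$.

Lemmas 5 and 1 give the first assertion. Applying Lemma 5 to each training pair, conditionally on the past, gives the second. The third is (11) with $F'=0$, since $\varepsilon\asymp m^{-\alpha-1/2}$.

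The total variation distance between the posteriors is $\frac a2\int|F|p\ge a/16$, and $a$ is a constant when $L=\infty$. ∎

## C Proofs of Section 5

### C.1 Proof of Proposition 2

Let $Q_0=m_0^{1/d}$, so that $Q_0^{-\beta}\asymp m^{-\alpha}$. Let $\Lambda_l$ be the lattice of spacing $(2^lQ_0)^{-1}$, and let $\mathcal G_l$ be the span of $X(u)$, $u\in\Lambda_l$. Put $\mathcal W_l=\mathcal G_l\ominus\mathcal G_{l-1}$ for $l\ge1$. By mean-square continuity, $\mathcal G=\mathcal G_0\oplus\bigoplus_{l\ge1}\mathcal W_l$.

*Step 1: the projection.* Expand $f$ in Hermite polynomials of a basis adapted to this decomposition. For a finitely supported sequence $\mathbf k=(k_l)_{l\ge1}$, let $f_{\mathbf k}$ collect the terms of degree $k_l$ in $\mathcal W_l$ for each $l\ge1$, with any degree in $\mathcal G_0$. Set
$$|\mathbf k|=\sum_l2^lk_l,\qquad\Pi f=\sum_{|\mathbf k|\le k}f_{\mathbf k}.$$

If $Z\in\mathcal W_l$ has unit variance, then $h_Z$ vanishes on $\Lambda_{l-1}$. Lemma 2 gives $\|h_Z\|\lesssim(2^lQ_0)^{-\beta}$. For an orthonormal basis $(\eta_i)$ of $\mathcal W_l$ and any $g\in H$, the sum $\sum_i\langle g,h_{\eta_i}\rangle^2$ is the maximum of $\langle g,h_Z\rangle^2$ over such $Z$. So (7) yields
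$$\sum_{\mathbf k}k_l\|f_{\mathbf k}\|_2^2\lesssim(2^lQ_0)^{-2\beta}\|\nabla f\|_2^2.$$
Multiply by $2^l$ and sum over $l$. Since $2\beta>1$,
$$\sum_{\mathbf k}|\mathbf k|\,\|f_{\mathbf k}\|_2^2\lesssim m^{-2\alpha}\|\nabla f\|_2^2.$$
This proves the inequality in (3). It also gives
$$\|f-f_{\mathbf 0}\|_2\lesssim\min\{\|f\|_2,\ m^{-\alpha}\|\nabla f\|_2\}. \tag{14}$$

*Step 2: the grids.* For each $l\ge1$, divide $\Lambda_l\setminus\Lambda_0$ into $k2^{dl}$ groups, possibly empty, of at most $\lceil m_0/k\rceil\le2m_0/k$ points. A grid in $\mathcal U_{m,k}$ consists of $\Lambda_0$ and any $\lfloor k2^{-l}\rfloor$ groups from each level $l$.

Such a grid has at most $3m_0\le m$ points. The number of grids is at most
$$\prod_{l\ge1}\big(e\,2^{(d+1)l}\big)^{k2^{-l}}=e^{O(k)}.$$
If $k=1$, the only grid is $\Lambda_0$.

*Step 3: condition numbers.* Let $\tilde X(u)=X(u)-\mathbb E[X(u)\mid X|_{\Lambda_0}]$, and let $\Sigma_l$ be the covariance matrix of $\tilde X$ on $\Lambda_l\setminus\Lambda_0$. These variables span $\mathcal G_l\ominus\mathcal G_0$, which contains $\mathcal W_l$.

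Let $Z=\sum a_u\tilde X(u)$. Then $h_Z$ vanishes on $\Lambda_0$. Applying Lemma 2 to $\Lambda_0$ and then to $\Lambda_l$ gives $\|h_Z\|_{\Lambda_l}\lesssim Q_0^{-\beta}\|h_Z\|_\mu$. Hence
$$\mathbb EZ^2=\sum_ua_uh_Z(u)\lesssim|a|\,|\Lambda_l|^{1/2}Q_0^{-\beta}(\mathbb EZ^2)^{1/2}.$$
On the other hand, $Z$ is a combination of the $X(u)$, $u\in\Lambda_l$, with coefficients $a_u$ outside $\Lambda_0$. Lemma 2 gives $\mathbb EZ^2\gtrsim|\Lambda_l|(2^lQ_0)^{-2\beta}|a|^2$. Therefore $\Sigma_l$ has condition number $\kappa_l\lesssim2^{2\beta l}$, independently of $m$.

*Step 4: splitting among the grids.* Fix $\mathbf k\ne\mathbf 0$ with $|\mathbf k|\le k$, and put $p=\sum k_l$. We can write $f_{\mathbf k}=I_p(t)$. Here $t$ is a function of $X|_{\Lambda_0}$ with values in $\bigotimes_l\mathcal W_l^{\otimes k_l}$, symmetric within each level.

Apply (8) conditionally on $X|_{\Lambda_0}$. The levels are orthogonal, so only permutations that preserve them contribute:
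$$\|f_{\mathbf k}\|_2^2=\Big(\prod_lk_l!\Big)\,\mathbb E|t|^2.$$

Expand each level-$l$ factor in the basis $\tilde X(u)$, $u\in\Lambda_l\setminus\Lambda_0$:
$$t=\sum_{\mathbf u}c_{\mathbf u}\,\tilde X(u_1)\otimes\dots\otimes\tilde X(u_p).$$
Since $k_l\le\lfloor k2^{-l}\rfloor$, the points of each tuple $\mathbf u$ lie in some grid of $\mathcal U_{m,k}$. Assign each tuple to one such grid, independently of $f$, and let $t_U$ collect the terms assigned to $U$. Then $I_p(t_U)$ is a function of $X|_U$, and $\sum_UI_p(t_U)=f_{\mathbf k}$.

The Gram matrix of the tensor basis is $\bigotimes_l\Sigma_l^{\otimes k_l}$. Deleting coefficients thus multiplies the squared norm by at most $\prod_l\kappa_l^{k_l}$. The multinomial theorem applied to $(\sum_l2^{-l})^p=1$ gives $p!/\prod_lk_l!\le\prod_l2^{lk_l}$. By (8),
$$\|I_p(t_U)\|_2^2\le p!\,\mathbb E|t_U|^2\le\prod_l(2^l\kappa_l)^{k_l}\,\|f_{\mathbf k}\|_2^2\le e^{O(k)}\|f_{\mathbf k}\|_2^2.$$
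The last step uses $\log(2^l\kappa_l)\lesssim2^l$.

Define $T_Uf$ as $f_{\mathbf 0}$ plus $|\mathcal U_{m,k}|$ times the sum of the terms $I_p(t_U)$ over $0<|\mathbf k|\le k$. The identity in (3) holds by construction. The number of such $\mathbf k$ is at most $\prod_l(1+k2^{-l})\le e^k$. Together with (14), this proves (4) for a suitable $b$. ∎

### C.2 Proof of Proposition 3

*Upper bound.* Let $\varepsilon=m^{-\alpha}k^{-1/2}$. Suppose $|r|\lesssim1$ and $\operatorname{Lip}r\lesssim L$. Then (3) gives $\|r-\Pi r\|_2\lesssim\min\{1,L\varepsilon\}$. Since $\Pi$ is an orthogonal projection,
$$\Big|\int r\,(f-\Pi f)\,d\mu\Big|\le\|r-\Pi r\|_2\,\|f-\Pi f\|_2\lesssim[\varepsilon]_L\|\nabla f\|_2. \tag{15}$$
We apply this to the difference of the two posterior densities and to a 1-Lipschitz $f$ with $f(0)=0$.

It remains to bound the contribution of $\Pi f$. Let $\nu_U,\tilde\nu_U$ be the posterior marginals on $U$. By Cauchy–Schwarz and the inequality $\int(\sqrt{d\nu}-\sqrt{d\tilde\nu})^2\le\mathrm{KL}(\nu\|\tilde\nu)$,
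$$\Big|\int T_Uf\,d(\nu_U-\tilde\nu_U)\Big|\lesssim\|T_Uf\|_2\,\mathrm{KL}(\nu_U\|\tilde\nu_U)^{1/2}.$$
Averaging over $U$ and using (4) proves (6).

Now take $k=\max\{1,\min(m_0,\lfloor b^{-1}\log G\rfloor)\}$. Then $|\mathcal U_{m,k}|\le G$ and $k\asymp\min\{m,1+\log G\}$. Equal scores give $\mathcal K=0$ by Lemma 1, and the upper bound in (5) follows.

*Lower bound.* Let $M=\lceil\log_2G\rceil+1$. If $M\ge2m$, Proposition 1 applies.

Otherwise, let $Q$ be the least integer with $Q^d\ge16m$, and select $M$ distinct cubes uniformly at random. A given grid meets at most a fraction $1/16$ of all cubes. It meets more than $M/2$ selected cubes with probability at most $2^M16^{-M/2}=2^{-M}<1/G$.

So there is a selection of which every grid in $\mathcal U$ meets at most half. By Lemmas 4 and 5, $\mu_F$ and $\mu$ give the same law of $(Y,X_0|_U)$ and the same score for each $U\in\mathcal U$. Lemma 3 with $k=M$ gives $D(\mathcal U)\gtrsim[m^{-\alpha}M^{-1/2}]_L$. ∎

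## D Proofs of Section 6

Throughout, $k_*=\min\{m,\log N\}$.

### D.1 Proof of Proposition 4

*Upper bound.* Put $\varepsilon=k_*^{-\alpha-1/2}$ and $m'=\lfloor\vartheta k_*\rfloor$, for a small constant $\vartheta\le1$ fixed below. If $m'<3$, the claimed bound is of constant order, and we output $\mu$. Otherwise we use Proposition 2 with $m'$ points and the largest allowed $k\asymp m'$.

Let $P$ project onto the Hermite polynomials, in the eigenbasis of $C_\mu$, whose indices satisfy $\sum_j\gamma_j/\lambda_{(j)}\le(m')^{2\alpha+1}$. By (7), $\|\nabla f\|_2^2=\sum_\gamma f_\gamma^2\sum_j\gamma_j/\lambda_{(j)}$. Hence
$$\|f-Pf\|_2\lesssim\varepsilon\|\nabla f\|_2,\qquad\|\nabla Pf\|_2\le\|\nabla f\|_2.$$
With $s=(m')^{-2\alpha}$, a generating-function bound gives
$$\operatorname{rank}P\le e^{m'}\prod_j\big(1-e^{-s/\lambda_{(j)}}\big)^{-1}\le e^{O(m')}.$$
Indeed, $s/\lambda_{(j)}\ge c(j/m')^{2\alpha}$, and $-\log(1-e^{-cx^{2\alpha}})$ is decreasing and integrable on $(0,\infty)$.

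Let $(X_i,Y_i)$ be the training pairs, and draw the grids $U_i$ independently and uniformly from $\mathcal U_{m',k}$. Let $V_i=\varepsilon^{-2n}$ if $Y_i$ lies in the cube of side $\varepsilon^2$ centered at $y$, and $V_i=0$ otherwise. Define the linear functional
$$\hat r(f)=\frac1N\sum_{i=1}^NV_i\,(T_{U_i}Pf)(X_i).$$
Its target is integration against $r\mu$, where $r=\ell_y\,d\mu_0/d\mu$. We measure the error in the dual Sobolev norm $\|\cdot\|_*$.

We first bound the bias. Uniformly in $x$, we have $|\mathbb E[V_i\mid X_i=x]-\ell_y(x)|\lesssim\varepsilon^2$. So $\mathbb E\hat r(f)=\int r\,\Pi Pf\,d\mu+O(\varepsilon^2\|f\|_2)$. Write
$$f-\Pi Pf=(f-Pf)+(Pf-\Pi Pf).$$
Applying (15) to the second term, and the same argument with $P$ to the first, gives $\|\mathbb E\hat r-r\mu\|_*\lesssim[\varepsilon]_L$.

For the fluctuation, we sum variances over an orthonormal basis of the range of $P$. By (4),
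$$\mathbb E\|\hat r-\mathbb E\hat r\|_*^2\lesssim\varepsilon^{-4n}e^{O(m')}/N.$$
Choose $\vartheta$ so that the factor $e^{O(m')}$ is at most $\sqrt N$. Since $\varepsilon\ge(\log N)^{-\alpha-1/2}$, the right side is $\lesssim\varepsilon^4$. Thus $\Delta=\|\hat r-r\mu\|_*+\varepsilon^2$ satisfies $\mathbb E\Delta\lesssim[\varepsilon]_L$.

It remains to produce a probability measure. Let $\bar r$ bound all posterior densities. Choose $(\hat z,\hat\nu)$ to minimize $\|z\nu-\hat r\|_*$, up to $\varepsilon^2$, over $z\ge0$ and probability measures $\nu\le\bar r\mu$. Restricting to a countable dense set makes this choice measurable.

We have $r\mu=z_y\mu_0^y$ with $z_y\ge z_*$, so $\|\hat z\hat\nu-z_y\mu_0^y\|_*\le2\Delta$. Testing with the constant function gives $|\hat z-z_y|\le2\Delta$. Therefore $\|\hat\nu-\mu_0^y\|_*\lesssim\Delta$. The 1-Lipschitz functions vanishing at 0 have bounded Sobolev norm, so $W_1(\hat\nu,\mu_0^y)\lesssim\Delta$.

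*Lower bound.* Proposition 1 and the triangle inequality give the bound $[m^{-\alpha-1/2}]_L$. We prove the bound in $N$ with the training functions fully observed.

Let $Q$ be the least integer with $M=Q^d\ge8\log(4N)$, and select all cubes. We work with the standard Gaussian vector $\zeta=\Gamma^{1/2}\xi$.

For $\theta$ uniform on the unit sphere of $\mathbb R^M$, let $p_0=\mathbb P(|\langle\theta,e_1\rangle|>1/2)$. The standard cap estimate gives $p_0\le2e^{-M/8}\le1/(2N)$. The density of $\langle\theta,e_1\rangle$ is proportional to $(1-x^2)^{(M-3)/2}$. Its logarithmic derivative is at most $-\frac23(M-3)$ on $[\frac12,1)$, and at least $-2M$ on $[\frac12,\frac34]$. Consequently,
$$\mathbb P\big(|\langle\theta,e_1\rangle|>\tfrac12+\tfrac1M\big)\gtrsim p_0. \tag{16}$$

Take $J=\lfloor1/(2p_0)\rfloor$ independent copies $\theta_j$, and set
$$g_j(\zeta)=|\langle\theta_j,\zeta\rangle|-\max\Big\{\frac{|\zeta|}2,\ \max_{i\ne j}|\langle\theta_i,\zeta\rangle|\Big\},\qquad s_j(\zeta)=\operatorname{sign}\langle\theta_j,\zeta\rangle\,\min\{1,\sqrt M\,g_j(\zeta)_+\}.$$
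The $s_j$ are odd. They are nonzero on disjoint sets, each of Gaussian measure at most $p_0$. Each $g_j$ is 2-Lipschitz, and $s_j$ vanishes on the boundaries of the sets where it is positive or negative. So for every $\sigma\in\{\pm1\}^J$, the function $F_\sigma=\sum_j\sigma_js_j$ is $4\sqrt M$-Lipschitz in $\zeta$. As a function of $\xi$, it is centered and $M$-regular.

Fix $\zeta\neq0$. By (16), the event $g_j(\zeta)\ge|\zeta|/M$ has probability $\gtrsim p_0(1-Jp_0)\gtrsim1/J$ over the directions. On this event, $s_j(\zeta)^2\ge\min\{1,|\zeta|^2/M\}$. Integrating over $\zeta$, we can therefore fix the directions so that the numbers $v_j=\mathbb E\,s_j(\zeta)^2$ satisfy $\sum_jv_j\gtrsim1$.

Apply Lemma 3 with $k=M$ and $w=F_\sigma$. It gives
$$W_1(\mu_{F_\sigma}^y,\mu_{F_{\sigma'}}^y)\gtrsim[M^{-\alpha-1/2}]_L\sum_jv_j\mathbf 1_{\sigma_j\ne\sigma_j'}. \tag{17}$$

We finish with Assouad's argument [21]. Given $\hat\nu$, let $\hat\sigma$ index a closest posterior in this family. The error of $\hat\nu$ is then at least half the distance in (17) with $\sigma'=\hat\sigma$. Flipping one sign changes the prior by at most $p_0$ in total variation, and the law of the training set by at most $Np_0\le1/2$. For uniform $\sigma$, it follows that $\mathbb P(\hat\sigma_j\ne\sigma_j)\ge1/4$ for every $j$. The average risk is thus $\gtrsim[M^{-\alpha-1/2}]_L$, and $M\asymp\log N$. ∎

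### D.2 Proof of Proposition 5

Put $\varepsilon=m^{-\alpha}k_*^{-1/2}$.

*Upper bound.* We may assume $f(0)=0$. The target is the ratio of the prior expectations of $f\ell_y$ and $\ell_y$. Both functions have Sobolev norm $\lesssim1$.

Choose $k\asymp k_*$ with $1\le k\le m_0$ and $e^{bk}\lesssim N^{1/8}$. Draw the $U_i$ independently and uniformly from $\mathcal U_{m,k}$. For $g\in\{f\ell_y,\ell_y\}$, estimate $\int g\,d\mu_0$ by $N^{-1}\sum_i(T_{U_i}g)(X_i)$.

By (15), the bias is $\lesssim[\varepsilon]_L$. By (4), the standard deviation is at most a constant times
$$N^{-1/2}+m^{-\alpha}N^{-3/8}\lesssim N^{-1/2}+m^{-2\alpha}N^{-1/4}\lesssim N^{-1/2}+[\varepsilon]_L.$$
We replace the estimated denominator by $z_*$ whenever it is smaller than $z_*$. The ratio then has an error of the same order.

*Lower bound.* We use Le Cam's two-point method [21]. If two priors give data laws at total variation distance at most $1/2$, the risk is at least a constant times the difference of the targets.

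For the term $N^{-1/2}$, use Lemma 3 with $Q=M=k=1$, $w(z)=\sin z$ and $F=N^{-1/2}w$. The $\chi^2$ divergence between the laws of $N$ full samples from $\mu_F$ and $\mu$ is at most $e^{1/4}-1$. The targets differ by $\gtrsim N^{-1/2}$.

For the other term, Proposition 1 covers the case $\log N>m$. Suppose then that $\log N\le m$, and take $Q$ and $M=2m$ as in Appendix B.3. Let $Z=\sum_i\xi_i$.

Any grid $U$ of at most $m$ points misses a set $S$ of at least $m$ selected cubes. The variable $Z'=\langle C_\mu^{-1}\phi_{\mathbf 1_S},X\rangle$ is uncorrelated with $Y$ and with $X|_U$. It has variance $\lesssim m$, and $\operatorname{Cov}(Z,Z')=|S|\ge m$. Therefore
$$\operatorname{Var}(Z\mid Y,X|_U)\ge c_4m$$
for a constant $c_4>0$. If the points are chosen sequentially, the conditional law of $X$ given the record is the same Gaussian law as for a fixed grid at those points. This follows by induction on the number of points.

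Take $F=w=\sin(\omega Z)$ with $\omega^2=4\log N/(c_4m)$. This function is centered and $k$-regular for $k=\log N$. Under $\mu$, its conditional expectation given the record of one pair has modulus at most $e^{-\omega^2c_4m/2}=N^{-2}$.

Given any past, the laws of that record under $\mu_F$ and $\mu$ thus differ by at most $N^{-2}$ in total variation. Coupling the pairs in turn bounds the distance between the full data laws by $1/N\le1/2$. Finally,
$$\int wFp=\tfrac12\big(1-e^{-2\omega^2\operatorname{Var}Z}\big)\ge\tfrac14.$$
By (11), the two targets differ by $\gtrsim[\varepsilon]_L$ for a 1-Lipschitz $f$ that does not depend on the learner. ∎
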